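# The Le Cam Distance between a Change-Point Model and Its Continuous Record

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear regression whose coefficients shift at unknown dates, we determine when the sample can be replaced, in every decision problem with bounded loss, by a continuous record of a Wiener process with shifting drift. The regressors may be random and the errors need not be Gaussian. With $T$ observations, at most $m$ shifts of size at most $\delta$ and the usual trimming, the Le Cam distance between the two experiments is at most of order $\delta\sqrt{m\log(1/\delta)}$. For a fixed number of breaks they are asymptotically equivalent if and only if $\delta\to0$, however slowly. The equivalence is global: one transformation of the data serves for all coefficients, break dates and break sizes, including breaks too small to be detected. Without trimming the bound becomes $\delta\sqrt{m\log(T/m)}$. Both orders are exact, logarithms included, when the model has an intercept and the score of the errors is skewed.

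## 1 Introduction

For a linear regression whose coefficients shift at unknown dates, we ask whether the sample carries the same information as a continuous record, that is, a Wiener process whose drift shifts at the same dates. There are $T$ observations and at most $m$ breaks, each of size at most $\delta$. We measure the discrepancy between the two models by Le Cam's distance. When it is small, every estimator, test or confidence set in one model has a counterpart in the other with almost the same distribution, simultaneously for all values of the parameters.

Wiener processes have long been used to approximate change-point problems. For shifts that shrink more slowly than $T^{-1/2}$, they give the limit laws of break date estimators [see Ibragimov and Has'minskii (1981), Yao (1987), Bai (1997) and Bai and Perron (1998)]. For shifts of order $T^{-1/2}$, they underlie the methods of Elliott and Müller (2007), Müller and Petalas (2010) and Elliott, Müller and Watson (2015). Casini and Perron (2018) argued that a continuous record is the appropriate approximation for small and large breaks alike [see also Jiang, Wang and Yu (2018) and Baek (2018)]. They described their results as an asymptotic equivalence of discrete-time and continuous-time models in the spirit of Brown and Low (1996). Those results concern the least-squares estimator and do not compare the two experiments.

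We prove the equivalence in Le Cam's sense and find where it ends. Under the usual trimming, which keeps every regime long, the distance is $O(\delta\sqrt{m\log(1/\delta)})$. The sample size does not appear in this bound. For fixed $m$, equivalence holds exactly when the shifts shrink, and it fails for fixed shifts. When two or more breaks may lie anywhere, the distance is $O(\delta\sqrt{m\log(T/m)})$. For a model with an intercept and a skewed score we prove matching lower bounds. In such a model, two unrestricted breaks are compatible with equivalence exactly when $\delta^2\log T\to0$.

Equivalence theorems for non-Gaussian regression assume a regression function with Hölder smoothness above one half [Grama and Nussbaum (1998, 2002)], which excludes breaks. With Gaussian errors and non-random regressors the comparison is a matter of discretization, as in Brown and Low (1996). Other related results concern random designs [Brown, Cai, Low and Zhang (2002), Reiß (2008)] and density estimation [Nussbaum (1996), Brown, Carter, Low and Zhang (2004), Ray and Schmidt-Hieber (2018)]. Optimal rates for detecting and dating breaks are known [e.g., Verzelen et al. (2023)], but they refer to particular decision problems. To our knowledge, no global equivalence theorem was available for non-Gaussian change-point regressions.

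For the upper bound we embed each observation in its own Wiener process, as in Bass (1983), so that a change of parameter becomes a drift [Föllmer (1985)]. We then rotate all these processes by a predictable orthogonal matrix that matches two weighted Haar bases, and apply Girsanov's theorem. This combines the martingale embedding method of Eldan, Mikulincer and Zhai (2020) with the dyadic scheme of Komlós, Major and Tusnády (1975). Isometries between approximation spaces were used by Reiß (2008), and we pass from local to global bounds by the sample splitting of Nussbaum (1996). For the lower bound we show that skewness leaves an error at every dyadic scale and that these errors cannot cancel. That argument is inspired by the work of Roth (1954) and Halász (1981) on discrepancy.

Section 2 sets out the two experiments. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 discusses inference about the break dates, and Section 6 concludes. All proofs are in the Supplement that follows the references.

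## 2 Model and Assumptions

We write $|\cdot|$ for the Euclidean norm of a vector or matrix and for the cardinality of a set, $\|\cdot\|_r$ for the $L^r$ norm of a random variable, and $\Phi$ for the standard normal distribution function. Let $\mathrm{TV}(P,P')=\sup_A|P(A)-P'(A)|$. For experiments $\mathcal E=(P_\theta)$ and $\mathcal F=(P'_\theta)$ with a common parameter set, the deficiency and the Le Cam distance are
$$
d(\mathcal E,\mathcal F)=\inf_K\sup_\theta \mathrm{TV}(KP_\theta,P'_\theta),\qquad \Delta(\mathcal E,\mathcal F)=\max\{d(\mathcal E,\mathcal F),d(\mathcal F,\mathcal E)\},
$$
where $K$ ranges over Markov kernels.

Time is measured in sampling intervals. The parameter is a left-continuous step function $\beta:(0,T]\to\mathbb R^p$, and $\beta_k=\beta(k)$. In the discrete experiment $\mathcal E^d$ we observe $(x_k,y_k)$, where
$$
y_k=x_k'\beta_k+e_k,\qquad k=1,\dots,T. \tag{2.1}
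$$

**Assumption 2.1.** *The regressors $x_k$ are independent, possibly non-random, and independent of the errors. Their laws are known and $\mathbb E|x_k|^8\le C_0$. With $Q_k=\mathbb E x_kx_k'$, we have $\sum_{k\in S}Q_k\ge c_0|S|I$ for every set $S$ of at least $l_0$ consecutive indices, where $c_0>0$.*

**Assumption 2.2.** *The errors are i.i.d. with mean zero, finite fourth moment, distribution function $F$ and a known, positive, twice continuously differentiable density $f$. Let $\psi=-f'/f$ and $\chi=\psi\circ F^{-1}\circ\Phi$. Then (i) $\sup_{|t|\le t_0}\|f''(e_1-t)/f(e_1)\|_4<\infty$ for some $t_0>0$; (ii) $\chi$ and $\chi'$ have finite eighth moments under the standard normal law; (iii) $\mathbb E\psi(e_1)^2=1$.*

Part (iii) is a choice of units. Parts (i) and (ii) hold for normal, logistic and Student errors with more than four degrees of freedom, and for centered extreme value errors. Known heteroskedasticity is absorbed by dividing $x_k$ and $y_k$ by the scale of the error.

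The semimartingale regression of Casini and Perron (2018) is covered conditionally on its drift and volatility paths, provided these are bounded, independent of the driving Wiener processes, and the volatilities are bounded away from singularity. One divides the increments by the standard deviation of the error increment. Then $x_k$ and $e_k$ are Gaussian, and $Q_k$ approximates the ratio of the spot covariance of the regressors to the spot variance of the errors.

In the continuous record experiment $\mathcal E^c$ we observe
$$
dY_t=Q_{\lceil t\rceil}^{1/2}\beta(t)\,dt+d\mathscr W_t,\qquad 0\le t\le T, \tag{2.2}
$$
where $\mathscr W$ is a $p$-dimensional standard Wiener process. This model has the same Fisher information per unit of time as (2.1). Observing the semimartingales themselves continuously would instead reveal $\beta$ through their covariation.

We consider two sets of paths. In both, $|\beta(t)|\le1$ and there are at most $m$ breaks. Fix a trimming parameter $\pi\in(0,1/2)$.

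- The **trimmed set** $\Theta_{\rm tr}$, for $m\ge1$, consists of the paths whose jumps have norm at most $\delta$ and whose regimes have length at least $\pi T/m$.
- The **untrimmed set** $\Theta_{\rm un}$, for $m\ge2$, consists of the paths with $|\beta(s)-\beta(t)|\le\delta$ for all $s,t$. The dates are unrestricted.

For $m=1$ the first set is the classical model with a break in $[\pi T,(1-\pi)T]$. Neither set bounds the shifts from below, and both contain partial structural change models. We write $\Delta(\Theta)$ for the distance between $\mathcal E^d$ and $\mathcal E^c$ over $\Theta$, and put
$$
r_{\rm tr}=\delta\sqrt{m\log(1/\delta)},\qquad r_{\rm un}=\delta\sqrt{m\log(T/m)}.
$$
The last assumption is needed only for the exact lower bounds.

**Assumption 2.3.** *The first regressor equals one, and $\kappa=\mathbb E\psi(e_1)^3\ne0$.*

For extreme value errors, $\chi=1+\log\Phi$ and $\kappa=-2$.

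Throughout, $c$, $C$ and $\delta_0$ are positive constants that depend only on $p,\pi,f,l_0,c_0$ and $C_0$.

## 3 Equivalence and Convergence Rate under Shrinking Shifts

We first compare the experiments around the zero path. For a sequence $g=(g_1,\dots,g_T)$ in $\mathbb R^p$, let $P_g$ be the law of the data (2.1) with coefficients $g_k$. Let $G_g$ be the law of $(Q_k^{1/2}g_k+N_k)_{k\le T}$, with $N_k$ i.i.d. standard normal vectors.

Fix $b\ge2$ and partition $\{1,\dots,T\}$ into intervals with lengths in $[b,2b)$, called *roots*. Bisect each root repeatedly, as evenly as possible, down to single points. Let $\mathcal N$ be the collection of all intervals that are bisected. With $|g|_B^2=\sum_{k\in B}|g_k|^2$ and $\mathrm{osc}_B(g)=\max_{j,k\in B}|g_j-g_k|$, define
$$
\mathcal R(g)=\sum_k|g_k|^4+\frac1b\sum_k|g_k|^2+\sum_{B\in\mathcal N}\mathrm{osc}_B(g)^2\,(1+|g|_B^2).
$$

**Proposition 3.1.** *Under Assumptions 2.1–2.2 there are Markov kernels $K$ and $K'$ such that, for every $g$,*
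$$
\mathrm{TV}(KP_g,G_g)^2+\mathrm{TV}(K'G_g,P_g)^2\le C\,\mathcal R(g).
$$

Both models are invariant under translation, so the proposition applies around any known path. We apply it around a preliminary estimate, with $b$ of order $\delta^{-2}$. The first two terms of $\mathcal R$ are then of order $\delta^2$ times the squared estimation error, which is $O(m)$ with trimming and $O(m\log(T/m))$ without it. In the third term, each jump costs $\delta^2$ at each of $O(\log b)$ scales.

**Theorem 3.1.** *Under Assumptions 2.1–2.2, if $\sqrt{m/T}\le\delta\le\delta_0$, then*
$$
\Delta(\Theta_{\rm tr})\le C\,r_{\rm tr},\qquad \Delta(\Theta_{\rm un})\le C\,r_{\rm un}.
$$

The condition $\delta\ge\sqrt{m/T}$ concerns only the largest shift allowed. Smaller shifts belong to the parameter sets, so the theorem does not require that the break dates be consistently estimable.

## 4 Exact Order of the Distance to the Continuous Record

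The factor $\log(1/\delta)$ might appear to be a by-product of the dyadic construction. The next result shows that every construction must pay it.

**Proposition 4.1.** *Let $s_1,\dots,s_n$ be i.i.d. with mean zero, variance one, third moment $\kappa\ne0$ and finite eighth moment. Let $N=(N_1,\dots,N_n)$ be a standard normal vector on the same probability space, with arbitrary dependence on the $s_i$. If $n=2^J$ and $J\ge J_0$, then*
$$
\max_{k\le n}\ \mathbb E\,\Big|\,\mathbb E\Big[\sum_{i\le k}s_i\,\Big|\,N\Big]-\sum_{i\le k}N_i\Big|\ \ge\ c_1\sqrt J,
$$
*where $J_0$ and $c_1>0$ depend only on the law of $s_1$.*

By Jensen's inequality, no coupling of a skewed random walk with a Gaussian one has expected error $o(\sqrt{\log n})$ uniformly over the dates $k\le n$.

**Theorem 4.1.** *Let Assumptions 2.1–2.2 hold and $\sqrt{m/T}\le\delta\le\delta_0$.*

*(i) Both $\Delta(\Theta_{\rm tr})$ and $\Delta(\Theta_{\rm un})$ are at least $c\min\{1,\delta\sqrt m\}$.*

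*(ii) If Assumption 2.3 also holds, then*
$$
c\min\{1,r_{\rm tr}\}\le\Delta(\Theta_{\rm tr})\le C\min\{1,r_{\rm tr}\},\qquad
c\min\{1,r_{\rm un}\}\le\Delta(\Theta_{\rm un})\le C\min\{1,r_{\rm un}\}.
$$
*These bounds remain true when the break dates are restricted to integers.*

Part (i) reflects the position of a break within a sampling interval. It gives the exact order for Gaussian errors and non-random regressors, since $(P_g)$ and $(G_g)$ are then exactly equivalent.

The two logarithms in part (ii) have different sources. The first accumulates over the scales near each break. The second comes from short regimes: finding one among many possible positions depends on moderate deviations of the likelihood ratio, and skewness changes those deviations.

**Corollary 4.1.** *Let Assumptions 2.1–2.2 hold with fixed constants, and let $T\to\infty$ with $m=o(T)$ and $\sqrt{m/T}\le\delta\le1/2$.*

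*(i) If $m$ is bounded, $\Delta(\Theta_{\rm tr})\to0$ if and only if $\delta\to0$.*

*(ii) Under Assumption 2.3, $\Delta(\Theta_{\rm tr})\to0$ if and only if $m\delta^2\log(1/\delta)\to0$, and $\Delta(\Theta_{\rm un})\to0$ if and only if $m\delta^2\log(T/m)\to0$.*

**Remark 4.1.** In the semimartingale regression, equivalence fails for fixed shifts even with integer dates. Take $x_k$ and $e_k$ standard normal and compare breaks of size $\delta$ at two adjacent dates. The total variation distance is $2\mathbb E\Phi(\delta|x_1|/2)-1$ in the sample and $2\Phi(\delta/2)-1$ in the record. By Jensen's inequality the first is strictly smaller, and neither depends on $T$.

## 5 Inference about the Break Dates

### 5.1 Transfer of Procedures

**Corollary 5.1.** *Under the conditions of Theorem 3.1, every procedure in either experiment has a randomized counterpart in the other whose law differs from it by at most $Cr_{\rm tr}$ in total variation, for all $\beta\in\Theta_{\rm tr}$. The same holds on $\Theta_{\rm un}$ with $r_{\rm un}$.*

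A confidence set of level $1-\alpha$ for the record thus gives one of level $1-\alpha-Cr_{\rm tr}$ for the sample, with nearly the same distribution of length at every break date and size. Conversely, any coverage and length that can be achieved with the sample can nearly be achieved with the record. Power envelopes and minimax risks for losses in $[0,1]$ also agree up to $Cr_{\rm tr}$.

When $Q_k=Q$, the record has a form that does not involve $T$. The process $\mathscr Y(s)=T^{-1/2}Y_{Ts}$ satisfies
$$
d\mathscr Y(s)=\theta(s)\,ds+d\mathscr W^*(s),\qquad 0\le s\le1, \tag{5.1}
$$
with $\theta(s)=(TQ)^{1/2}\beta(Ts)$ and $\mathscr W^*$ a standard Wiener process.

### 5.2 Comparison with Other Approaches

Weak-break asymptotics correspond to bounded jumps of $\theta$ in (5.1). Shrinkage asymptotics let the jumps of $\theta$ diverge and examine a neighborhood of a given date. Each describes part of the parameter space, and the statistician does not know which part is relevant. The kernels of Theorem 3.1 do not need that knowledge. They cover both cases and all intermediate sequences, so an optimality problem with bounded loss has to be solved only once, in (5.1).

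The equivalence concerns the information in the sample. The kernels use the score $\psi$, and the theorem does not imply that least squares is efficient or that a particular plug-in approximation is valid.

## 6 Conclusions

With a fixed number of trimmed breaks, a change-point regression is asymptotically equivalent to its continuous record exactly when the shifts shrink. For models with an intercept and a skewed score, we found the order of the distance for any number of breaks, with and without trimming.

We have not determined the exact order for symmetric scores in general, or for a single untrimmed break. Lagged dependent variables, leverage effects and an unknown error density are outside our assumptions.

---

# Supplemental Material

## S.A Mathematical Proofs

### S.A.1 Additional Notation

Constants may change from line to line, and $\delta_0$ is taken small enough without further mention. Let $L_t(e)=f(e-t)/f(e)$. Taylor's formula and Assumption 2.2 give, for $|t|\le t_0$,
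$$
\|L_t-1-t\psi\|_4\le Ct^2,\qquad \|L_t-1\|_4\le C|t|. \tag{S.1}
$$

For sequences we write $|g|^2=\sum_k|g_k|^2$, $|g|_Q^2=\sum_kg_k'Q_kg_k$ and $\langle a,g\rangle=\sum_ka_k'g_k$. A *jump* of $g$ is an index $k$ with $g_k\ne g_{k+1}$. Suppose that $g$ has at most $j$ jumps and $\max_k|g_k|\le\bar g$. Applying Assumption 2.1 to each constant stretch of length at least $l_0$ gives
$$
|g|^2\le C|g|_Q^2+C(j+1)\bar g^2. \tag{S.2}
$$
Each jump lies inside at most $C\log b$ members of $\mathcal N$, so
$$
\mathcal R(g)\le(\bar g^2+b^{-1})|g|^2+Cj\,\bar g^2(1+b\bar g^2)\log b. \tag{S.3}
$$
Both inequalities also hold with all quantities restricted to an interval that is a union of roots.

### S.A.2 Preliminary Lemmas

The first lemma embeds one observation. Let $z$ be a standard Wiener process on $[0,1]$ with filtration $(\mathscr F_u)$, and put $e=F^{-1}(\Phi(z(1)))$. Define
$$
\gamma(u)=\mathbb E[\chi'(z(1))\mid\mathscr F_u],\qquad \bar\gamma(u)=\|\gamma(u)\|_2.
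$$
For $|t|\le t_0$, the positive martingale $M_t(u)=\mathbb E[L_t(e)\mid\mathscr F_u]$ satisfies $dM_t=M_tv_t\,dz$. Here $v_t(u)$ is the derivative of $\log M_t(u)$ with respect to $z(u)$. Let $\mathbb E^t$ be expectation under the measure with density $L_t(e)$.

**Lemma S.1.** *Uniformly in $u\in[0,1]$ and $|t|\le t_0$:*

*(i) $c\le\bar\gamma(u)\le C$ and $\int_0^1\bar\gamma^2du=1$;*

*(ii) $\mathbb E^t\gamma(u)^4\le C$ and $|\mathbb E^t\gamma(u)^2-\bar\gamma(u)^2|\le C|t|$;*

*(iii) $\mathbb E^t\int_0^1(v_t-t\gamma)^2du\le Ct^4$.*

*Proof.* The Clark–Ocone formula gives $\psi(e)=\int_0^1\gamma\,dz$, so $\int\bar\gamma^2=1$. Jensen's inequality and Gaussian integration by parts give $\|\gamma(u)\|_8\le C$ and
$$
\bar\gamma(u)\ge\mathbb E\chi'(z(1))=\mathbb E[z(1)\psi(e)].
$$
Now $z(1)=H(e)$ with $H=\Phi^{-1}\circ F$ strictly increasing, and $\mathbb E[\psi(e)\mathbf 1\{e>s\}]=f(s)$. Hence the last expectation equals $\int f\,dH>0$. This proves (i). Part (ii) follows from (S.1) and the Cauchy–Schwarz inequality.

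For (iii), drop the subscript $t$. The left side equals $\mathbb E\int M(v-t\gamma)^2du$. Treating $M\ge1/2$ and $M<1/2$ separately, we get
$$
M(v-t\gamma)^2\le4(Mv-t\gamma)^2+4t^2(M-1)^2\gamma^2+2Mv^2\mathbf 1\{M<1/2\}.
$$
By Itô's isometry, $\mathbb E\int(Mv-t\gamma)^2du=\|L_t-1-t\psi\|_2^2\le Ct^4$. Also, $\mathbb E(M-1)^2\gamma^2\le\|L_t-1\|_4^2\|\gamma\|_4^2\le Ct^2$.

For the last term, let $\Psi(x)=x\log(2x)-x+1/2$ on $(0,1/2)$ and $\Psi=0$ on $[1/2,\infty)$. This function is continuously differentiable, takes values in $[0,1/2]$, and has $\Psi''(x)=x^{-1}\mathbf 1\{x<1/2\}$. Itô's formula and localization give
$$
\mathbb E\int_0^1Mv^2\mathbf 1\{M<1/2\}\,du=2\,\mathbb E\Psi(L_t)\le\mathbb P(L_t<1/2)\le Ct^4.\qquad\square
$$

Next we define a weighted Haar transform. Given positive definite matrices $w=(w_k)$ and an interval $S$, put $W_S=\sum_{k\in S}w_k$ and $\mu_S=W_S^{-1}\sum_{k\in S}w_kg_k$. Let $H_wg$ be the list of the $T$ vectors
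$$
W_B^{1/2}\mu_B\quad(B\text{ a root}),\qquad d_B=(W_{B_1}^{-1}+W_{B_2}^{-1})^{-1/2}(\mu_{B_1}-\mu_{B_2})\quad(B\in\mathcal N),
$$
where $B_1$ and $B_2$ are the two halves of $B$. Completing the square shows that
$$
\mu_{B_1}'W_{B_1}\mu_{B_1}+\mu_{B_2}'W_{B_2}\mu_{B_2}=\mu_B'W_B\mu_B+|d_B|^2. \tag{S.4}
$$
Summing over $\mathcal N$ gives $|H_wg|^2=\sum_kg_k'w_kg_k$. Therefore
$$
H_wg=U_w\,(w_k^{1/2}g_k)_{k\le T} \tag{S.5}
$$
for an orthogonal matrix $U_w$ that depends continuously on $w$ and does not depend on $g$.

**Lemma S.2.** *Fix $g$. Let $w_k$ be independent random positive definite matrices, and let $\bar w_k$ be non-random positive definite matrices with $cQ_k\le\bar w_k\le CI$. If $\mathbb E|w_k|^2\le C$ and $|\mathbb Ew_k-\bar w_k|\le C|g_k|$, then*
$$
\mathbb E|H_wg-H_{\bar w}g|^2\le C\mathcal R(g).
$$

*Proof.* For non-random vectors with $|a_k|\le1$ and any interval $S$, independence gives
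$$
\mathbb E\Big|\sum_{k\in S}(w_k-\bar w_k)a_k\Big|^2\le C|S|+C\Big(\sum_{k\in S}|g_k|\Big)^2\le C|S|(1+|g|_S^2). \tag{S.6}
$$

Fix $B\in\mathcal N$. Subtracting a constant from $g$ does not change $d_B$. Hence $d_B=\mathrm{osc}_B(g)\,D(\Xi)$, where
$$
\Xi=(W_{B_1},W_{B_2},A_1,A_2),\qquad A_i=\sum_{k\in B_i}w_ka_k
$$
for some non-random $|a_k|\le1$, and
$$
D(\Xi)=(W_{B_1}^{-1}+W_{B_2}^{-1})^{-1/2}(W_{B_1}^{-1}A_1-W_{B_2}^{-1}A_2).
$$
Define $\bar\Xi$ in the same way from $\bar w$, and let $\epsilon=|\Xi-\bar\Xi|$. By (S.6), $\mathbb E\epsilon^2\le C|B|(1+|g|_B^2)$. We claim that
$$
|D(\Xi)-D(\bar\Xi)|^2\le C(1+\epsilon^2/|B|). \tag{S.7}
$$

By (S.4), $|D(\Xi)|^2\le\sum_{k\in B}a_k'w_ka_k\le\operatorname{tr}W_B\le C(|B|+\epsilon)$, and likewise $|D(\bar\Xi)|^2\le C|B|$. This proves (S.7) if $|B|<2l_0$, or if $\epsilon>c'|B|$ for any fixed $c'>0$.

In the remaining case, $\bar\Xi/|B|$ is bounded and its two matrix components have eigenvalues bounded away from zero. The function $D$ is smooth near such points and is homogeneous of degree $1/2$. For $c'$ small, it follows that $|D(\Xi)-D(\bar\Xi)|\le C\epsilon/|B|^{1/2}$. So (S.7) holds, and $B$ contributes at most $C\,\mathrm{osc}_B(g)^2(1+|g|_B^2)$.

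For a root $B$, the same argument applied to $(W,A)\mapsto W^{-1/2}A$ bounds the contribution of $W_B^{1/2}\mu_B$ by $C\max_{k\in B}|g_k|^2(1+|g|_B^2)$. To conclude, use
$$
\max_{k\in B}|g_k|^2\le2|g|_B^2/|B|+2\,\mathrm{osc}_B(g)^2,\qquad |g|_B^4/|B|\le\sum_{k\in B}|g_k|^4.\qquad\square
$$

The third lemma supplies the preliminary estimates.

**Lemma S.3.** *Suppose we observe $\zeta_k=Q_k\beta_k+\nu_k$, where the $\nu_k$ are independent and centered with $\mathbb E|\nu_k|^4\le C$. Let $\sqrt{m/T}\le\delta\le\delta_0$. For each of the two parameter sets there are a choice of $b$ and of roots, and an estimator $\tilde\beta$, such that*
$$
\sup_{\Theta_{\rm tr}}\mathbb E\,\mathcal R(\beta-\tilde\beta)\le Cr_{\rm tr}^2,\qquad \sup_{\Theta_{\rm un}}\mathbb E\,\mathcal R(\beta-\tilde\beta)\le Cr_{\rm un}^2,
$$
*respectively.*

*Proof.* For an interval with $|S|\ge l_0$, let $\hat\beta_S=(\sum_SQ_k)^{-1}\sum_S\zeta_k$. Its mean is within $C\,\mathrm{osc}_S(\beta)$ of every $\beta_k$ with $k\in S$. The error $\epsilon_S=|\hat\beta_S-\mathbb E\hat\beta_S|$ satisfies $\|\epsilon_S\|_4\le C|S|^{-1/2}$.

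*Trimmed paths.* Let $\ell=\lfloor\pi T/(7m)\rfloor$, so that $\ell\ge c\delta^{-2}$. Partition the indices into at most $Cm$ cells with lengths in $[\ell,2\ell)$. Take $b=\min\{\ell,\lceil\delta^{-2}\rceil\}$ and partition each cell into roots. Three consecutive cells contain at most one jump of $\beta$.

The two end cells contain no jump. On such a cell $S$ we put $\tilde\beta=\hat\beta_S$, and by (S.3) it contributes at most $C\delta^2$ to $\mathbb E\mathcal R$.

Let $S$ be an interior cell with neighbors $S^-$ and $S^+$, and restrict all norms and inner products to $S$. For $0\le j\le|S|$, let $a^j$ equal $\hat\beta_{S^-}$ on the first $j$ indices of $S$ and $\hat\beta_{S^+}$ on the rest. Put $\epsilon=\epsilon_{S^-}+\epsilon_{S^+}$. Every $a^j$ is within $\bar g=C\delta+\epsilon$ of $\beta$ at each point of $S$.

Some $a^{j_0}$ is within $\epsilon$ of $\beta$ at each point of $S$. Indeed, take $j_0=0$ if $\beta$ jumps inside $S^-$, and $j_0=|S|$ if it jumps inside $S^+$. Otherwise $\beta$ is constant on each neighbor, and we place $j_0$ at the jump, if there is one.

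Let $\hat\jmath$ maximize $2\langle a^j,\zeta\rangle-|a^j|_Q^2$ and put $\tilde\beta=a^{\hat\jmath}$ on $S$. Then
$$
|a^{\hat\jmath}-\beta|_Q^2\le|a^{j_0}-\beta|_Q^2+2\langle a^{\hat\jmath}-a^{j_0},\nu\rangle .
$$
With $D_j=|a^j-a^{j_0}|^2=|j-j_0|\,|\hat\beta_{S^+}-\hat\beta_{S^-}|^2$, inequality (S.2) yields
$$
D_{\hat\jmath}\le C_1\big(1+\ell\epsilon^2+|\langle a^{\hat\jmath}-a^{j_0},\nu\rangle|\big).
$$

Condition on the data in $S^\pm$. On either side of $j_0$, $\langle a^j-a^{j_0},\nu\rangle$ is a partial sum of independent centered variables. By Doob's inequality, its maximum modulus over $\{j:D_j\le2t\}$ has fourth moment at most $Ct^2$. For $t\ge2C_1(1+\ell\epsilon^2)$, the event $\{t<D_{\hat\jmath}\le2t\}$ therefore has conditional probability at most $Ct^{-2}$. Summing over dyadic $t$ shows that the conditional mean of $|\beta-\tilde\beta|^2$ is at most $C(1+\ell\epsilon^2)$.

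The difference $\beta-\tilde\beta$ has at most two jumps in $S$, and $\|\epsilon\|_4\le C\ell^{-1/2}\le C\delta$. By (S.3), the cell contributes at most
$$
C\,\mathbb E\big[(\bar g^2+\delta^2)(1+\ell\epsilon^2)+\bar g^2(1+b\bar g^2)\log b\big]\le C\delta^2\log(1/\delta).
$$
Summing over the cells gives the first bound.

*Untrimmed paths.* Take $b=\lceil\delta^{-2}\rceil$ and let $R=m\log(T/m)$. Let $\mathcal A$ be the set of sequences with at most $m$ jumps whose values lie in the unit ball and in the lattice $\sqrt{m/T}\,\mathbb Z^p$. Then $\log|\mathcal A|\le CR$, and some $a^*\in\mathcal A$ has $|a^*-\beta|^2\le pm$.

We select from $\mathcal A$ by pairwise tests, as in Baraud, Birgé and Sart (2017). We use the function $\rho(x)=\operatorname{sgn}(x)\log(1+|x|+x^2/2)$ of Catoni (2012), which is odd and satisfies $e^{\rho(x)}\le1+x+x^2/2$. For $a,\tilde a\in\mathcal A$, let
$$
\mathsf T(a,\tilde a)=\sum_k\rho\big(\lambda(\tilde a_k-a_k)'\{2\zeta_k-Q_k(a_k+\tilde a_k)\}\big)=-\mathsf T(\tilde a,a).
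$$
By independence and (S.2), for a small constant $\lambda>0$,
$$
\log\mathbb Ee^{\mathsf T(a^*,a)}\le\lambda\big(|a^*-\beta|_Q^2-|a-\beta|_Q^2\big)+C\lambda^2|a-a^*|^2\le Cm-c_2|a-\beta|^2 .
$$
Hence $X=\max_a\{\mathsf T(a^*,a)+c_2|a-\beta|^2\}$ is non-negative with $\mathbb Ee^X\le e^{CR}$, and so $\mathbb EX^2\le CR^2$.

Let $\hat a$ minimize $a\mapsto\max_{\tilde a}\mathsf T(a,\tilde a)$. Then $-\mathsf T(a^*,\hat a)=\mathsf T(\hat a,a^*)\le\max_a\mathsf T(a^*,a)\le X$. It follows that $c_2|\hat a-\beta|^2\le2X$.

Finally, take $S=\{1,\dots,T\}$. We have $|\hat\beta_S-\beta_k|\le C_2\delta+\epsilon_S$ for all $k$. Let $\tilde\beta_k$ be the projection of $\hat a_k$ on the ball with center $\hat\beta_S$ and radius $C_2\delta$. Then $g=\beta-\tilde\beta$ has at most $2m$ jumps, and
$$
|g_k|\le\bar g=2C_2\delta+\epsilon_S,\qquad |g_k|\le|\hat a_k-\beta_k|+\epsilon_S.
$$
Thus $\mathbb E\bar g^4\le C\delta^4$ and $\mathbb E|g|^4\le CR^2$. By (S.3) and the Cauchy–Schwarz inequality, $\mathbb E\mathcal R(g)\le C\delta^2\{R+m\log(1/\delta)\}\le Cr_{\rm un}^2$. $\square$

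The last lemma passes from one break to many. The reduction to binomial probabilities is in the spirit of Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018).

**Lemma S.4.** *Let $\mathcal E$ and $\mathcal F$ be experiments on Euclidean spaces with a common finite parameter set. Let $\mathcal E^m$ and $\mathcal F^m$ consist of $m$ independent copies, each with its own parameter. Then, for a universal constant $c>0$,*
$$
d(\mathcal E^m,\mathcal F^m)\ge c\min\{1,\sqrt m\,d(\mathcal E,\mathcal F)\}.
$$

*Proof.* We use the randomization criterion [Le Cam (1964), Torgersen (1991)]. It states that $d(\mathcal E,\mathcal F)$ is the supremum of the difference $r_{\mathcal E}-r_{\mathcal F}$ between minimal Bayes risks, taken over all priors, finite action sets and losses with values in $[0,1]$. After an affine change of the loss, we obtain a prior and a loss $\mathsf L\in[1/4,3/4]$ with $r_{\mathcal E}-r_{\mathcal F}\ge d(\mathcal E,\mathcal F)/4$.

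In the product experiments use the product prior. Let the loss of $(a_1,\dots,a_m)$ be the probability that a sum of independent Bernoulli variables with means $\mathsf L(\theta_i,a_i)$ exceeds $t=\lfloor(m-1)r_{\mathcal F}\rfloor$.

Given the data and the action, these Bernoulli variables are independent, and their means are the posterior expected losses. The coordinatewise Bayes rule minimizes every mean, so it is optimal. Its risk is $\mathbb P(\mathrm{Bin}(m,r)>t)$, with $r=r_{\mathcal E}$ or $r=r_{\mathcal F}$.

The derivative of this probability in $r$ is $m\,\mathbb P(\mathrm{Bin}(m-1,r)=t)$. By Stirling's formula it is at least $c\sqrt m$ when $r\in[1/4,3/4]$ and $|r-r_{\mathcal F}|\le m^{-1/2}$. Integrating from $r_{\mathcal F}$ to $r_{\mathcal E}$ proves the lemma. $\square$

### S.A.3 Proofs of the Results in Section 3

#### Proof of Proposition 3.1

*Step 1: embedding the sample.* On one probability space, with measure $\mathbb P$, take the regressors and independent $p$-dimensional standard Wiener processes $Z_1,\dots,Z_T$ on $[0,1]$. The regressors belong to the initial $\sigma$-field. Let $n_k=x_k/|x_k|$, or a fixed unit vector if $x_k=0$. The processes $z_k=n_k'Z_k$ are independent standard Wiener processes, independent of the regressors. Define $e_k$, $\gamma_k$ and $v_{t,k}$ from $z_k$ as in Lemma S.1.

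Given $g$, put
$$
t_k=x_k'g_k\mathbf 1\{|x_k'g_k|\le t_0\},\qquad \Lambda_g=\prod_kL_{t_k}(e_k),\qquad d\mathbb P_g=\Lambda_g\,d\mathbb P.
$$
Under $\mathbb P_g$ the pairs $(x_k,Z_k)$ remain independent and the regressors keep their laws. Let $\tilde P_g$ be the law of $(x_k,e_k)_{k\le T}$ under $\mathbb P_g$. It differs from $P_g$ only through the truncation in $t_k$, so
$$
\mathrm{TV}(\tilde P_g,P_g)^2\le\mathrm{TV}(\tilde P_g,P_g)\le\sum_k\mathbb P(|x_k'g_k|>t_0)\le C\sum_k|g_k|^4. \tag{S.8}
$$
The density $\Lambda_g$ is the stochastic exponential of $\int V'dZ$, where $V_k=n_kv_{t_k,k}$.

*Step 2: the rotation.* At each time $u$, define
$$
w_k=\gamma_k^2x_kx_k'+b^{-1}I,\qquad \bar w_k=\bar\gamma^2Q_k+b^{-1}I,\qquad O=U_{\bar w}'\,U_w\operatorname{diag}(\varsigma_kI),
$$
where $\varsigma_k=1$ if $\gamma_k\ge0$ and $\varsigma_k=-1$ otherwise. The matrix $O$ is orthogonal, predictable and free of $g$. By Lévy's theorem, $\tilde Z=\int O\,dZ$ is a standard Wiener process under $\mathbb P$. By Lemma S.1(i), the vectors $N_k=\int_0^1\bar\gamma\,d\tilde Z_k$ are i.i.d. standard normal. Put
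$$
\Lambda_g^*=\exp\sum_k\big(g_k'Q_k^{1/2}N_k-\tfrac12g_k'Q_kg_k\big),\qquad d\mathbb P_g^*=\Lambda_g^*\,d\mathbb P.
$$
Under $\mathbb P_g^*$ the vector $N$ has law $G_g$. The density $\Lambda_g^*$ is the stochastic exponential of $\int V^{*\prime}dZ$, where $V^*=O'(\bar\gamma Q_k^{1/2}g_k)_{k\le T}$.

*Step 3: comparing the drifts.* The matrices $w_k^{1/2}-|\gamma_k|n_kx_k'$ and $\bar w_k^{1/2}-\bar\gamma Q_k^{1/2}$ have operator norm at most $b^{-1/2}$. By (S.5) and orthogonality,
$$
|V-V^*|\le\Big(\sum_k(v_{t_k,k}-\gamma_kx_k'g_k)^2\Big)^{1/2}+|H_wg-H_{\bar w}g|+2b^{-1/2}|g|.
$$

Conditionally on $x_k$, the $\mathbb P_g$-expectation of $\int(v_{t_k,k}-\gamma_kx_k'g_k)^2du$ is at most $C(x_k'g_k)^4$. If $|x_k'g_k|\le t_0$, this is Lemma S.1(iii). Otherwise $t_k=0$, and the expectation equals $(x_k'g_k)^2\le t_0^{-2}(x_k'g_k)^4$.

By Lemma S.1(i)–(ii), the hypotheses of Lemma S.2 hold under $\mathbb P_g$ at every $u$, with uniform constants. Hence $\mathbb E_g\int_0^1|V-V^*|^2du\le C\mathcal R(g)$. By Girsanov's theorem, half of this expectation is the Kullback–Leibler divergence of $\mathbb P_g$ from $\mathbb P_g^*$. Pinsker's inequality gives
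$$
\mathrm{TV}(\mathbb P_g,\mathbb P_g^*)^2\le C\mathcal R(g). \tag{S.9}
$$

*Step 4: the kernels.* Under $\mathbb P$, let $K$ be the conditional law of $N$ given $(x,e)$, and $K'$ the conditional law of $(x,e)$ given $N$. Since $\Lambda_g$ is a function of $(x,e)$, the law of $N$ under $\mathbb P_g$ is $K\tilde P_g$. Since $\Lambda_g^*$ is a function of $N$, the law of $(x,e)$ under $\mathbb P_g^*$ is $K'G_g$. The result follows from (S.8) and (S.9). $\square$

#### Proof of Theorem 3.1

Replacing $\beta(t)$ by $\beta_{\lceil t\rceil}$ in (2.2) changes the drift by at most $C\delta$ on at most $m$ unit intervals. The law of the record therefore changes by at most $C\delta\sqrt m$ in total variation. After this replacement, the unit increments of $Y$ are sufficient and have law $G_\beta$. It remains to compare $(P_\beta)$ with $(G_\beta)$.

Split the indices into two halves $A_1$ and $A_2$, made of alternating runs of length $l_0$. Then $P_\beta=P_\beta^1\otimes P_\beta^2$ and $G_\beta=G_\beta^1\otimes G_\beta^2$. Apart from observations whose law is free of $\beta$, half $i$ is the model with regressors $x_k\mathbf 1\{k\in A_i\}$. These regressors satisfy Assumption 2.1 with $3l_0$ and $c_0/6$ in place of $l_0$ and $c_0$.

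Each half, in either experiment, provides data of the form required by Lemma S.3. In the sample, take $\zeta_k=x_ky_k$. In the Gaussian experiment, multiply the $k$th observation by $Q_k^{1/2}$.

To pass from $P_\beta^1\otimes P_\beta^2$ to $P_\beta^1\otimes G_\beta^2$, keep the first half and compute $\tilde\beta$ from it. In the second half, subtract $x_k'\tilde\beta_k$ from $y_k$, apply the kernel $K$ of Proposition 3.1, and add $Q_k^{1/2}\tilde\beta_k$. Conditioning on the first half bounds the error by
$$
C\,\mathbb E\,\mathcal R(\beta-\tilde\beta)^{1/2}\le C\{\mathbb E\,\mathcal R(\beta-\tilde\beta)\}^{1/2}.
$$
The kernel $K'$ gives the reverse passage with the same bound.

The same argument, with $\tilde\beta$ computed from the Gaussian second half, compares $P_\beta^1\otimes G_\beta^2$ with $G_\beta^1\otimes G_\beta^2$ in both directions. Lemma S.3 and the triangle inequality complete the proof. $\square$

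### S.A.4 Proofs of the Results in Sections 4 and 5

#### Proof of Proposition 4.1

In this proof constants depend only on the law of $s_1$. Let
$$
D_k=\mathbb E\Big[\sum_{i\le k}s_i\,\Big|\,N\Big]-\sum_{i\le k}N_i,\qquad A=\max_k\mathbb E|D_k|.
$$
We may assume $A\le J$. We write $x\lesssim y$ if $|x|\le CJ^Cy$.

*Step 1: Haar coefficients of the two walks.* A dyadic interval $B\subset\{1,\dots,n\}$ has level $j$ if $|B|=2^{J-j}$. We use only the levels $0\le j<\lfloor J/2\rfloor$, so that $|B|\ge2^{J/2}$. Let $h_B$ equal $-1$ on the left half of $B$, $+1$ on the right half, and zero elsewhere.

The function $i\mapsto\sum_{k\ge i}h_B(k)$ is a non-negative tent of height $|B|/2$ supported in $B$. Write it as $\sigma_Ba_{B,i}$ with $\sigma_B>0$ and $\sum_ia_{B,i}^2=1$. Then
$$
\sigma_B\asymp|B|^{3/2},\qquad 0\le a_{B,i}\le C|B|^{-1/2},\qquad \alpha_B=\sum_ia_{B,i}^3\asymp|B|^{-1/2}.
$$
Define
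$$
\eta_B=\sum_ia_{B,i}s_i,\qquad \xi_B=\sum_ia_{B,i}N_i,\qquad \epsilon_B=\mathbb E[\eta_B\mid N]-\xi_B=\sigma_B^{-1}\sum_kh_B(k)D_k .
$$

These variables have bounded eighth moments. The event $\{|\xi_B|>J\}$ has probability at most $2e^{-J^2/2}$, which is smaller than any power of $1/n$. By Hölder's inequality it can be discarded in the expectations below. Since $\eta_B$ and $\xi_B$ both have variance one,
$$
\mathbb E|\epsilon_B|\lesssim|B|^{-1/2},\qquad \mathbb E(\eta_B-\xi_B)^2=-2\,\mathbb E[\xi_B\epsilon_B]\lesssim|B|^{-1/2}. \tag{S.10}
$$

*Step 2: a test function.* Let $\varphi(x)=\int_{-\infty}^x\Phi(t+\operatorname{sgn}\kappa)\,dt$. This function is convex, $0\le\varphi'\le1$, all its derivatives are bounded, and $\kappa\,\mathbb E\varphi'''(N_1)<0$. Fix a constant $\Gamma\ge1$ so large that
$$
\kappa\,\mathbb E\varphi'''(N_1)+|\kappa|\,\Gamma^{-2}\sup|\varphi'''|<0. \tag{S.11}
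$$
For a real array $z=(z_B)$, let
$$
M_j(k)=\sum_{B\text{ of level}<j}\varphi'(z_B)h_B(k).
$$
For fixed $z$ and uniformly distributed $k$, this is a martingale in $j$ with increments bounded by one.

Let $q=\lceil\sqrt J\rceil$, and let $\vartheta$ be smooth with $\mathbf 1_{[-1,1]}\le\vartheta\le\mathbf 1_{[-2,2]}$. For $B$ of level $j$, define
$$
\omega_B(z)=\prod_{0\le i\le j-q}\vartheta\big(M_i(k)/(\Gamma\sqrt J)\big),\qquad k\in B.
$$
The value does not depend on the choice of $k\in B$. It involves only the coordinates $z_{B'}$ with $B'\supset B$ and $|B'|\ge2^q|B|$. We call these $B'$ the *distant ancestors* of $B$. The partial derivatives of $\omega_B$ of any fixed order are $\lesssim1$.

For every $z$, every level $j$ and every $k$,
$$
\sum_{B\text{ of level }j}\frac{|B|}{n}\,(1-\omega_B(z))\le\Gamma^{-2},\qquad
\Big|\sum_B\omega_B(z)\varphi'(z_B)h_B(k)\Big|\le2\Gamma\sqrt J+q+1. \tag{S.12}
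$$
The first bound is the maximal inequality for the martingale $M$. For the second, note that the weights of the intervals containing $k$ lie in $[0,1]$ and do not increase with the level. By summation by parts, the sum is bounded by the largest $|M_{j+1}(k)|$ over the levels $j$ with positive weight. At such a level, either $j<q$ or $|M_{j-q}(k)|\le2\Gamma\sqrt J$.

Put $F_B(z)=\omega_B(z)\varphi(z_B)$. We evaluate $\mathbb EF_B(\eta)-\mathbb EF_B(\xi)$ in two ways. All $o(\cdot)$ terms are uniform in $B$ and in the joint law of $(s,N)$.

*Step 3: evaluation from the marginal laws.* Let $\bar a_i=\sum_{B'}a_{B',i}$, the sum being over the distant ancestors of $B$, and let $\tilde a_i=a_{B,i}+\bar a_i$. Then $\max_i\bar a_i\le C(2^q|B|)^{-1/2}$ and $\sum_i\tilde a_i^2\lesssim1$. Consequently
$$
\sum_i\tilde a_i^3\lesssim|B|^{-1/2},\qquad \sum_i\tilde a_i^4\lesssim|B|^{-1},\qquad \sum_i(\tilde a_i^3-a_{B,i}^3)\lesssim(2^q|B|)^{-1/2}.
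$$
Regard $F_B$ as a function of the $n$ increments, and let $\partial_i$ be the derivative in the $i$th. Then
$$
\partial_i^4F_B\lesssim\tilde a_i^4(1+|z_B|),\qquad \partial_i^3F_B-a_{B,i}^3\,\omega_B\varphi'''(z_B)\lesssim(\tilde a_i^3-a_{B,i}^3)(1+|z_B|).
$$

This step involves only the marginal laws, so we may take $s$ and $N$ independent. Let $X^i=(s_1,\dots,s_{i-1},0,N_{i+1},\dots,N_n)$. Lindeberg's replacement argument, with a Taylor expansion to third order, gives
$$
\mathbb EF_B(\eta)-\mathbb EF_B(\xi)-\frac\kappa6\sum_i\mathbb E\,\partial_i^3F_B(X^i)\lesssim|B|^{-1}.
$$
Now insert $N_i$ in $X^i$ and replace $s_1,\dots,s_{i-1}$ by Gaussian variables, expanding to second order. This changes the expectation of $\omega_B\varphi'''(z_B)$ by $\lesssim|B|^{-1/2}$. Since $2^q$ and $|B|$ grow faster than any power of $J$, we obtain
$$
\mathbb EF_B(\eta)-\mathbb EF_B(\xi)=\frac\kappa6\,\alpha_B\,\mathbb E[\omega_B(\xi)\varphi'''(\xi_B)]+o(|B|^{-1/2}). \tag{S.13}
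$$

*Step 4: evaluation from the joint law.* Write
$$
\begin{aligned}
F_B(\eta)-F_B(\xi)={}&\omega_B(\xi)\{\varphi(\eta_B)-\varphi(\xi_B)\}\\
&+\{\omega_B(\eta)-\omega_B(\xi)\}\{\varphi(\eta_B)-\varphi(\xi_B)\}\\
&+\varphi(\xi_B)\{\omega_B(\eta)-\omega_B(\xi)\}.
\end{aligned}
$$
By convexity and conditioning on $N$, the first term has expectation at least $\mathbb E[\omega_B(\xi)\varphi'(\xi_B)\epsilon_B]$. By (S.10) and the Cauchy–Schwarz inequality, the second has expectation $\lesssim2^{-q/4}|B|^{-1/2}$.

In the third term, expand $\omega_B$ around $\xi$ and condition the linear part on $N$. Its expectation is
$$
\lesssim\sum_{B'}\mathbb E\big[(1+|\xi_B|)\{|\epsilon_{B'}|+(\eta_{B'}-\xi_{B'})^2\}\big]\lesssim2^{-q/2}|B|^{-1/2},
$$
where the sum is over the distant ancestors. Combining these bounds with (S.13) gives
$$
\mathbb E[\omega_B(\xi)\varphi'(\xi_B)\epsilon_B]\le\frac\kappa6\,\alpha_B\,\mathbb E[\omega_B(\xi)\varphi'''(\xi_B)]+o(|B|^{-1/2}). \tag{S.14}
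$$

*Step 5: summation over the scales.* Multiply (S.14) by $\sigma_B/n$ and sum over one level. The ratio $\sigma_B\alpha_B/|B|$ depends only on the level and is of order one. By (S.11) and the first bound in (S.12), the resulting right side is at most $-c$ for large $J$. Summing over the levels gives
$$
\frac1n\sum_k\mathbb E\Big[D_k\sum_B\omega_B(\xi)\varphi'(\xi_B)h_B(k)\Big]\le-c\lfloor J/2\rfloor .
$$
By the second bound in (S.12), the left side is at least $-A(2\Gamma\sqrt J+q+1)$. Hence $A\ge c_1\sqrt J$. $\square$

#### Proof of Theorem 4.1

Restricting the parameter set can only decrease a deficiency. Divide $(0,T]$ into $m$ cells of length $T/m\ge\delta^{-2}$.

*Part (i).* Fix a unit vector $u$. By Assumption 2.1, within $l_0+1$ of the midpoint of each cell there is an index $k$ with $u'Q_ku\ge c_0$. Consider two paths that alternate between $0$ and $\delta u$. The first breaks at the points $k-1$ and the second at the points $k-1/2$.

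Both paths belong to each parameter set, and they give the same law to the sample. The squared $L^2$ distance between their drifts in (2.2) is at least $c_0m\delta^2/2$. The two laws of the record are therefore at least $c\min\{1,\delta\sqrt m\}$ apart in total variation. The deficiency $d(\mathcal E^d,\mathcal E^c)$ is at least half of this distance.

For part (ii), the upper bounds are Theorem 3.1. For the lower bounds we use integer dates and set all coefficients except the intercept to zero. By sufficiency, the two experiments reduce to location models, with errors of density $f$ and standard normal errors, respectively.

*Part (ii), trimmed paths.* Let $n=2^J\in(1/(2\delta),1/\delta]$. Consider $n$ observations of which the first $j$ have location $\delta$ and the others have location zero, with $j\in\{0,\dots,n\}$ unknown. Call the two experiments $\mathcal E_1$ and $\mathcal F_1$, the latter being Gaussian. Let $\Lambda_j$ and $\Lambda_j^*$ be their likelihood ratios with respect to $j=0$.

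Expand $\Lambda_j=\prod_{i\le j}L_\delta(e_i)$ into orthogonal products of the variables $L_\delta(e_i)-1$. With $s_i=\psi(e_i)$, (S.1) gives
$$
\Big\|\Lambda_j-1-\delta\sum_{i\le j}s_i\Big\|_2\le Cn\delta^2\le C\delta,\qquad \mathbb E(\Lambda_j-1)^2\le Cn\delta^2\le C\delta. \tag{S.15}
$$
The same bounds hold for $\Lambda_j^*$, with $N_i$ in place of $s_i$.

Suppose that a kernel maps $\mathcal E_1$ to $\mathcal F_1$ with error at most $\varepsilon$. Apply it to data generated with $j=0$, and call the output $N'$. On an extension of the space there is a standard normal vector $N$ with $\mathbb P(N\ne N')\le\varepsilon$. For any measurable $\phi$ with $|\phi|\le1$,
$$
|\mathbb E\Lambda_j\phi(N')-\mathbb E\Lambda_j^*(N)\phi(N)|\le2\varepsilon .
$$
Since $\Lambda_j\le2+(\Lambda_j-1)^2$, we also have $|\mathbb E\Lambda_j\{\phi(N')-\phi(N)\}|\le4\varepsilon+C\delta$. Taking the supremum over $\phi$ gives
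$$
\mathbb E\,\big|\mathbb E[\Lambda_j\mid N]-\Lambda_j^*(N)\big|\le6\varepsilon+C\delta .
$$
By (S.15) and Proposition 4.1, $c_1\delta\sqrt J\le6\varepsilon+C\delta$. Thus $d(\mathcal E_1,\mathcal F_1)\ge c\delta\sqrt{\log(1/\delta)}$.

Now place a window of $n$ observations at the middle of each cell. Let the path alternate between $0$ and $\delta$, with one break in each window. These paths belong to $\Theta_{\rm tr}$, and to $\Theta_{\rm un}$ when $m\ge2$. The observations outside the windows have known laws. Up to a reversal of time, each window is a copy of $\mathcal E_1$ or $\mathcal F_1$. By Lemma S.4, the distance over either parameter set is at least $c\min\{1,r_{\rm tr}\}$.

*Part (ii), untrimmed paths.* Let $\lambda=\log(T/m)$. If $\lambda<10\log(1/\delta)$, the bound just proved suffices. Assume that $\lambda\ge10\log(1/\delta)$, and put
$$
\ell=\lceil\lambda/(4\delta^2)\rceil,\qquad \varrho=\delta\sqrt\ell,\qquad M=\lfloor T/(m\ell)\rfloor,\qquad \theta=\delta\operatorname{sgn}\kappa .
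$$
Note that $\varrho\asymp\sqrt\lambda$, which is large when $\delta_0$ is small.

Consider $M$ slots of $\ell$ observations each. One unknown slot has location $\theta$ and the others have location zero. Call the two experiments $\mathcal E_2$ and $\mathcal F_2$, the latter being Gaussian. We compare their ability to place the shifted slot on a list of given length, by an argument familiar from channel coding [Polyanskiy, Poor and Verdú (2010)].

We first expand the log-likelihood ratio of one observation. Let $U=L_\theta(e_1)-1$. As $\theta\to0$, the ratio $(U-\theta\psi)/\theta^2$ tends to $f''/(2f)$ pointwise, and hence in $L^2$ by (S.1). Integrating the derivative of $(f')^2/f$ over the line shows that $\mathbb E[\psi f''/f]=\kappa/2$. Therefore
$$
\mathbb EU^2=\theta^2+\kappa\theta^3/2+o(\delta^3),\qquad \mathbb EU^3=\kappa\theta^3+O(\delta^4).
$$
For $x>-1$, the function $(1+x)\log(1+x)$ differs from $x+x^2/2-x^3/6$ by at most $Cx^4$. Also, $|(1+x)\log^2(1+x)-x^2|$ and $(1+x)|\log(1+x)|^3$ are at most $C|x|^3$. Under location $\theta$, the variable $\log L_\theta$ thus has mean $\delta^2/2+|\kappa|\delta^3/12+o(\delta^3)$, variance $\delta^2+O(\delta^3)$ and third absolute moment $O(\delta^3)$.

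Let $X$ be the log-likelihood ratio of a slot. When the slot is shifted, $X$ has mean $\mu$ and variance $\sigma^2$, where
$$
\mu=\varrho^2/2+t,\qquad c\delta\varrho^2\le t\le C\delta\varrho^2,\qquad \sigma^2=\varrho^2(1+O(\delta)).
$$
By the Berry–Esseen theorem, its distribution function is uniformly within $C\delta/\varrho$ of the corresponding normal one.

Flag a slot when $X>\mu$. The shifted slot is flagged with probability at least $1/2-C\delta$. Any other slot is flagged with probability
$$
\alpha=\mathbb E_{\rm shifted}\big[e^{-X}\mathbf 1\{X>\mu\}\big]=e^{-\mu}\big\{e^{\sigma^2/2}\Phi(-\sigma)+O(\delta/\varrho)\big\}=e^{-t}\,\Phi(-\varrho)(1+O(\delta)).
$$
The second equality holds because $x\mapsto e^{-x}\mathbf 1\{x>0\}$ has total variation two. The third holds because $e^{\sigma^2/2}\Phi(-\sigma)$ is of order $1/\sigma$ and has derivative $O(\sigma^{-2})$. In particular $\alpha\ge e^{-\varrho^2}$, and so $\alpha M\ge\delta^2e^{\lambda/2}\ge\delta^{-3}$.

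Allow lists of at most $M'=\lceil(1+\delta)\alpha M\rceil+1$ slots. By Chebyshev's inequality, more than $M'$ slots are flagged with probability at most $(\delta^2\alpha M)^{-1}\le\delta$. In $\mathcal E_2$ there is therefore a list that contains the shifted slot with probability at least $1/2-C\delta$, wherever that slot is.

Now take any randomized list in $\mathcal F_2$. Under the law with no shift, some slot is listed with probability at most
$$
M'/M\le(1+2\delta)\alpha\le e^{-t/2}\,\Phi(-\varrho).
$$
By the Neyman–Pearson lemma, when this slot is shifted it is listed with probability at most $\Phi(-v)$, where $\Phi(-\varrho-v)=e^{-t/2}\Phi(-\varrho)$. The normal hazard rate at $x\ge0$ is at most $x+1$, so $t/2\le v(\varrho+v+1)$. Hence $v\ge c\min\{1,\delta\varrho\}$, and
$$
d(\mathcal F_2,\mathcal E_2)\ge\tfrac12-C\delta-\Phi(-v)\ge c\min\{1,\delta\sqrt\lambda\}.
$$

Finally, place $\lfloor m/2\rfloor$ copies of this experiment side by side, and set the path to zero elsewhere. The resulting paths belong to $\Theta_{\rm un}$. Lemma S.4 gives $\Delta(\Theta_{\rm un})\ge c\min\{1,r_{\rm un}\}$. $\square$

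#### Proofs of Corollaries 4.1 and 5.1

Along subsequences with $\delta\le\delta_0$, Corollary 4.1 follows from Theorems 3.1 and 4.1. Along subsequences with $\delta>\delta_0$, each stated condition fails. The parameter sets then contain those defined with $\delta_0$, so by Theorem 4.1(i) the distance stays away from zero.

Corollary 5.1 follows by composing the given procedure with the kernels constructed in the proof of Theorem 3.1. $\square$
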